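# A short proof of minimality for Pisinger's Multiple-Choice Knapsack algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pisinger (1995) showed that the Multiple-Choice Knapsack Problem with positive integer data can be solved with a minimal core and with minimal sorting and reduction. Minimality is measured against optimality proofs that use his two upper bounds and take the classes in greedy order. We give a self-contained proof based on one exchange rule and one induction. The objective and both bounds are read off a single Lagrangian function, so the same induction justifies every deletion made by the algorithm. We also show that a variant with a linear-time look-ahead attains the running time announced by Pisinger.

*Keywords:* Knapsack problem; Dynamic programming; Lagrangian relaxation; Core

## 1. Introduction

Let $N_1,\dots,N_k$ be disjoint *classes* of items, where $N_i$ has size $n_i$ and $n=\sum_i n_i$. Item $j\in N_i$ has *profit* $p_{ij}$ and *weight* $w_{ij}$. A *vector* $x=(x_1,\dots,x_k)$ selects an item $x_i$ from each class. The *Multiple-Choice Knapsack Problem* (MCKP) with capacity $c$ is

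$$\text{maximize } p(x)=\sum_{i=1}^k p_{ix_i}\quad\text{subject to}\quad w(x)=\sum_{i=1}^k w_{ix_i}\le c. \tag{1}$$

The data are positive integers. We exclude infeasible and unconstrained instances by requiring

$$\sum_{i=1}^k\min_{j\in N_i}w_{ij}\le c<\sum_{i=1}^k\max_{j\in N_i}w_{ij}. \tag{2}$$

In particular $k\le c$. Running times count arithmetic operations, comparisons and array accesses at unit cost.

Balas and Zemel (1980) proposed to confine the enumeration in a knapsack problem to a small *core*. Pisinger (1995) gave an algorithm for MCKP in which a core of classes grows only when necessary. His main result, Proposition 4 of that paper, states that the algorithm is exact and that its core, sorting and reduction are minimal. See Pisinger (1997) for the 0–1 case, and Kellerer, Pferschy and Pisinger (2004) for a general treatment. Recently da Silva, de Queiroz and Schouery (2026) have described the corresponding recursion for bounded knapsack over an arbitrary order of the items. Pawlewicz (2026) and Vaughn (2026) study a different question, the complexity of MCKP in terms of the weight range within a class.

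The last step of Pisinger's proof is brief, but it rests on most of his paper: LP-dominance, the structure of the greedy linear solution, a recursion, and two separately introduced upper bounds. It also takes for granted that the various deletions together preserve the best solution of the core.

The present paper proves the theorem for the same algorithm, replacing this material by one exchange rule and one induction. The classes not yet examined determine a growing interval of Lagrange multipliers. Pisinger's bound on a state is the best Lagrangian bound over this interval, and the objective is the last of these bounds. Minimality then takes the form of two inequalities: every optimality proof of the admitted kind examines at least as many classes as the algorithm, and enumerates at least as far into the greedy order. As in the original, this does not mean a core of least cardinality. When reduction effort is measured, a class counts as fixed only after it has been tested. Section 6.1 shows that both conventions are necessary.

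The ingredients are classical. The exchange rule is the principle of Everett (1963). The item bound is of the type introduced by Dembo and Hammer (1980). Lists of undominated states appear in Nemhauser and Ullmann (1969), and the deletion of states by bounds in Morin and Marsten (1976). Dyer, Riha and Walker (1995) use Lagrangian bounds in dynamic programming for MCKP. Our contribution is the unified argument.

Section 2 states the exchange rule, and Section 3 constructs the starting solution. Section 4 derives the bounds, Section 5 gives the algorithm and the induction, and Section 6 proves minimality. Section 7 treats the running time and is not needed for the main theorem.

## 2. Fundamental properties

**Definition 1.** A vector $y$ *dominates* $x$ if $w(y)\le w(x)$ and $p(y)\ge p(x)$, and likewise for two items of one class. To *thin* a set is to delete, one at a time, members dominated by another remaining member, for as long as possible. An item is *$\theta$-best* if it maximizes $p_{ij}-\theta w_{ij}$ in its class.

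Every member of a set is dominated by a member of the thinned set. For real $\theta$ put

$$L_\theta(x)=p(x)+\theta\,(c-w(x))=\theta c+\sum_{i=1}^k\,(p_{ix_i}-\theta w_{ix_i}). \tag{3}$$

The sum has one term per class, which gives the following.

**Exchange rule.** *Replacing an item of $x$ by a $\theta$-best item of the same class does not decrease $L_\theta(x)$.*

**Definition 2.** A *break solution* with slope $\lambda\ge0$ is a feasible vector $b$ of $\lambda$-best items that becomes infeasible when the item in one designated class, the *fractional class*, is replaced by a suitable $\lambda$-best item.

This is what Pisinger obtains by solving the linear relaxation. We use no other property of that relaxation, so our results hold however $b$ is found.

## 3. A partitioning algorithm

For completeness we construct $b$ by the pairing method of Dyer (1984) and Zemel (1984). The only result quoted without proof in this paper is that the element of any given rank among $t$ numbers can be found in $O(t)$ time (Blum et al., 1973).

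**Proposition 1.** *In $O(n)$ time one can find a break solution or an optimal solution.*

**Proof.** Let $W^-(\theta)$ and $W^+(\theta)$ be the least and greatest weight of a vector of $\theta$-best items. The function $\max_x L_\theta(x)$ is convex and piecewise linear in $\theta$, with left slope $c-W^+(\theta)$ and right slope $c-W^-(\theta)$. By (2) it has a least minimizer $\lambda$, characterized by

$$W^-(\lambda)\le c<W^+(\lambda). \tag{4}$$

We have $W^-(\theta)>c$ for $\theta<\lambda$, and $W^+(\theta)\le c$ for $\theta>\lambda$. Thus one scan of the items compares any $\theta$ with $\lambda$. Discarding a duplicate, or an item that is not $\lambda$-best, preserves (4) and hence $\lambda$.

Working on a copy of the instance, set aside the classes with one item and remember their total weight. Pair the other $n'$ items within their classes, obtaining at least $n'/3$ pairs. From each pair of equal weights discard a dominated item. If other pairs exist, let $\theta$ be the median of their slopes $\Delta p/\Delta w$, and stop if $\theta=\lambda$. If $\theta<\lambda$, discard the heavier item of each pair with slope at most $\theta$. If $\theta>\lambda$, discard the lighter item of each pair with slope at least $\theta$. In both cases the discarded items are not $\lambda$-best.

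A pass that does not stop takes $O(n')$ time and discards at least $n'/6$ items. By (4) some class always keeps two items, so repeated passes find $\lambda$ in $O(n)$ time.

If $\lambda\le0$, then $W^-(0)\le c$, so a vector of most profitable items is feasible and hence optimal. Otherwise start from the lightest $\lambda$-best items and switch to the heaviest ones, class by class. By (4) some switch exceeds $c$. The vector just before the first such switch is a break solution. □

## 4. Expanding core

Fix a break solution $b$ with slope $\lambda$. The *gradient* $\lambda_i^+$ is the largest slope $\Delta p/\Delta w$ from $b_i$ to a heavier item of $N_i$, or $0$ if there is none. The gradient $\lambda_i^-$ is the smallest slope from $b_i$ to a lighter item, or $\infty$ if there is none.

Pisinger's *greedy order* begins with the fractional class. The other classes are listed once by nondecreasing $\lambda_i^-$ and once by nonincreasing $\lambda_i^+$, with ties broken in a fixed way. The two lists are read alternately, ignoring repetitions. We number the classes in this order. The numbering is only notation, as the algorithm finds the next class when it needs it.

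For $0\le m\le k$ define

$$x^m=(x_1,\dots,x_m,b_{m+1},\dots,b_k),\qquad I_m=\{\theta\ge0:\ b_i\text{ is $\theta$-best for all }i>m\}.$$

Then

$$\lambda\in I_0\subseteq I_1\subseteq\dots\subseteq I_k=[0,\infty). \tag{5}$$

The *state bound* and the *item bound* are

$$U_m(x)=\inf_{\theta\in I_m}L_\theta(x),\qquad u_{ij}=L_\lambda(b_1,\dots,b_{i-1},j,b_{i+1},\dots,b_k). \tag{6}$$

The last state bound is the objective itself:

$$U_k(x)=p(x)\ \text{ if } w(x)\le c,\qquad U_k(x)=-\infty\ \text{ otherwise}. \tag{7}$$

The number $u_{ij}$ is bound (15) of Pisinger (1995). The condition that $b_i$ be $\theta$-best says that $\theta$ is at least every slope to a heavier item and at most every slope to a lighter one. Items of equal weight impose no condition, since $b_i$ is $\lambda$-best. Hence $I_m$ is the interval with endpoints $\max\{0,\lambda_{m+1}^+,\dots,\lambda_k^+\}$ and $\min\{\infty,\lambda_{m+1}^-,\dots,\lambda_k^-\}$. The infimum in (6) is taken at the left endpoint for feasible $x$, and at the right endpoint otherwise. So $U_m$ is his bound (24). (He does not replace a negative gradient by $0$, but in that case both versions delete every feasible state.)

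**Proposition 2.** *For every vector $x$ and $0\le m\le k$:*

(a) $U_m(x)\le U_l(x^l)$ *for* $0\le l\le m$;

(b) $U_m(x)\le u_{ix_i}$ *for every class* $N_i$;

(c) $U_m(x)\le U_m(y)$ *if $y$ dominates $x$.*

**Proof.** For $\theta\in I_l\subseteq I_m$ the exchange rule gives $U_m(x)\le L_\theta(x)\le L_\theta(x^l)$, which proves (a). At $\theta=\lambda$ it gives $U_m(x)\le L_\lambda(x)\le u_{ix_i}$, which is (b). Part (c) holds because all multipliers in $I_m$ are nonnegative. □

## 5. Main algorithm

The following is Algorithm 3 of Pisinger (1995), with one round per examined class. The core $C$ is a set of class indices, and the members of $Y_m$ are called *states*.

**Algorithm 1.** *Expanding core.*

*Step 0. Initialize.* Find a break solution $b$, stopping if an optimal solution is found instead. Set $C=\emptyset$, $Y_0=\{b\}$, $z_0=0$ and $m=1$.

*Step 1. Reduce the class.* Let $R_m=\{j\in N_m:\ u_{mj}\ge z_{m-1}+1\}$.

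*Step 2. Expand the core.* If $R_m\subseteq\{b_m\}$, call the round *idle* and let $S=Y_{m-1}$. Otherwise add $m$ to $C$, sort $R_m$ by weight and thin it. Form all vectors of weight at most $2c$ that arise from a state in $Y_{m-1}$ by replacing $b_m$ with a remaining item of $R_m$. Thin this set and call it $S$.

*Step 3. Reduce the states.* Let $z_m$ be the maximum of $z_{m-1}$ and the profits of the feasible vectors in $S$. Let $Y_m=\{y\in S:\ U_m(y)\ge z_m+1\}$. If $Y_m=\emptyset$, return the best feasible vector found. Otherwise increase $m$ by one and go to Step 1.

Since $u_{mj}\le u_{mb_m}$, the test in Step 2 is equivalent to Pisinger's test $|R_m|\le1$. Round 1 always adds the fractional class, whose $\lambda$-best items have bound $L_\lambda(b)\ge p(b)\ge1$. This gives his initial core.

We compare the states with the sets produced by the same recursion without bounds or thinning:

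$$X_m=\{x:\ x=x^m\text{ and }w(x^l)\le2c\text{ for all }l\le m\}.$$

By construction $Y_m\subseteq X_m$. Also $x^m\in X_m$ for every feasible $x$, because $w(x^l)\le w(x)+w(b)\le2c$.

**Proposition 3.** *Whenever $Y_m$ has been computed, every $x\in X_m$ with $U_m(x)\ge z_m+1$ is dominated by a state in $Y_m$.*

**Proof.** For $m=0$ we have $X_0=Y_0$. Let $m\ge1$. By Proposition 2(a) and (b), both $U_{m-1}(x^{m-1})$ and $u_{mx_m}$ are at least $z_m+1\ge z_{m-1}+1$. So by induction some $y\in Y_{m-1}$ dominates $x^{m-1}$, and $x_m$ passes Step 1.

If the round is idle, then $x=x^{m-1}$, and $y\in S$ dominates $x$. Otherwise replace $b_m$ in $y$ by a remaining item that dominates $x_m$. The result dominates $x$, so it weighs at most $2c$ and is formed in Step 2. In both cases some member of $S$ dominates $x$. By Proposition 2(c) this member survives Step 3. □

For a set $D$ of class indices, call $x$ a *$D$-vector* if $x_i=b_i$ for all $i\notin D$. Let $z(D)$ be the largest profit of a feasible $D$-vector.

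**Corollary 1.** *After round $m\ge1$ we have $z_m=z(\{1,\dots,m\})$. The algorithm stops within $k$ rounds and returns an optimal solution.*

**Proof.** Suppose that $x$ is feasible and $p(x)\ge z_m+1$. By Proposition 2(a) and (7), $U_m(x^m)\ge U_k(x)=p(x)$. Hence some $y\in Y_m$ dominates $x^m$. This is impossible if $Y_m=\emptyset$. It is also impossible if $x=x^m$, since $y$ would then be feasible with $p(y)>z_m$.

In particular $z_m\ge p(b)>0$, so $z_m$ is attained by a feasible vector found in the first $m$ rounds. This proves the formula for $z_m$ and optimality at termination. Finally, if round $k$ is reached, then $Y_k=\emptyset$ by (7). □

## 6. Minimality

An optimality proof of the kind considered by Pisinger enumerates a core, fixes some further classes by the item bound, and disposes of the rest by the state bound.

**Definition 3.** A pair $(D,r)$ with $1\in D\subseteq\{1,\dots,r\}$ and $r\le k$ is a *certificate* if

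(i) $u_{ij}<z(D)+1$ whenever $i\le r$, $i\notin D$ and $j\ne b_i$;

(ii) $U_r(x)<z(D)+1$ for every $D$-vector $x\in X_r$.

This covers both cases of "proven optimality" in Pisinger's Definition 2. In his first case, $r$ classes have been examined, those left out of the core have been fixed, and the largest state bound equals $z(D)$. In his second case all classes outside the core are fixed. This is $r=k$, where (ii) follows from (7).

A vector in $X_r$ that is not a $D$-vector uses an item covered by (i). By Proposition 2(b), every certificate therefore satisfies

$$U_r(x)<z(D)+1\quad\text{for all }x\in X_r. \tag{8}$$

Since $p(x)\le U_r(x^r)$ for feasible $x$, a certificate does prove that $z(D)$ is optimal. We can now state Pisinger's Definitions 3–5.

**Definition 4.** Consider an algorithm that starts from the core $\{1\}$ and examines the other classes in greedy order. Write $D$ for its current core.

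1. Its *core* is minimal if it adds the next class only when no pair $(D,r)$ is a certificate.
2. Its *sorting* is minimal if it sorts the next class only under the same condition, and sorts only items that have passed the reduction.
3. Its *reduction* is minimal if it reduces the next class $N_i$ only when the work done so far does not prove optimality, that is, when $(D,i-1)$ is not a certificate.

**Proposition 4 (Main theorem).** *Let Algorithm 1, started from any break solution, stop in round $m$ with core $C$. Then its output is optimal, $(C,m)$ is a certificate, and every certificate $(D,r)$ for the same break solution and order satisfies*

$$r\ge m\qquad\text{and}\qquad\max D\ge\max C. \tag{9}$$

*In particular, its core, sorting and reduction are minimal in the sense of Definition 4.*

**Proof.** The output is optimal by Corollary 1. It is a $C$-vector, so $z(C)=z_m$. The pair $(C,m)$ satisfies (i) by the test in Step 2, and (ii) by Proposition 3 with $Y_m=\emptyset$.

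Let $(D,r)$ be any certificate. If $r<m$, there is a state $y\in Y_r\subseteq X_r$. Corollary 1 gives $U_r(y)\ge z_r+1\ge z(D)+1$, contrary to (8). Hence $r\ge m$.

Suppose that $i=\max C>\max D$. Then $2\le i\le r$ and $i\notin D$. Round $i$ was not idle, so some $j\ne b_i$ has $u_{ij}\ge z_{i-1}+1\ge z(D)+1$, again by Corollary 1. This contradicts (i) and proves (9).

When a class $N_i$ with $i>1$ is sorted or added, the current core has largest index below $i\le\max C$. By (9) it belongs to no certificate. Only items of $R_i$ are sorted. When $N_i$ is reduced we have $i-1<m$, so by (9) no pair $(D,i-1)$ is a certificate. □

The proofs use only two facts about the intervals: the chain (5), and that $b_i$ is $\theta$-best for $i>m$ and $\theta\in I_m$. So (9) holds for any fixed order that begins with the fractional class. It also holds if the endpoints are read from the heads of the two gradient lists without first skipping examined classes, provided the certificates use the same bounds.

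### 6.1. Scope of the definitions

Two stronger readings of the original statement are false. Items are written as (weight, profit).

*A class cannot count as fixed before it is tested.* Take $N_1=\{(1,1),(3,21)\}$, $N_i=\{(1,1),(3,5)\}$ for $2\le i\le k$, and $c=k+1$. Then $\lambda=10$, the vector $b$ consists of the light items, and $z_1=k$. Each heavy item outside $N_1$ has bound $k-6$, so all these classes can be fixed. However $U_m(b)=k+2$ for $1\le m<k$, and the algorithm must reduce every class to discover this.

*Minimality is relative to the order.* Take $N_1=\{(1,1),(3,21)\}$, $N_2=\{(1,1),(3,23)\}$, $N_3=\{(1,1),(2,10)\}$ and $c=6$. Then $\lambda=10$, $z_1=z_2=25$ and $U_1(b)=U_2(b)=34$. The alternative items in $N_2$ and $N_3$ have bounds $33$ and $34$, so $C=\{1,2,3\}$. Yet $z(\{1,3\})=34$, so $(\{1,3\},3)$ is a certificate. Thus an early class may turn out to be dispensable, although (9) excludes every subset of $C$ that omits the last class added.

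## 7. Solution vector and running time

In his conclusions Pisinger announces the running time $O(n+c\sum_{i\in C}n_i)$. This expression has no term for ordering the gradients or scanning the states in idle rounds, and the first example above shows that almost all rounds may be idle. We prove the bound for a variant that jumps over these rounds. It evaluates all item bounds once in advance, so we claim the running time for the variant and minimal reduction for Algorithm 1.

**Proposition 5.** *The core $C$ of Algorithm 1 and an optimal vector can be computed in $O(n+c\sum_{i\in C}n_i)$ time, sorting only items that Algorithm 1 sorts.*

**Proof.** Compute $b$, the gradients and the numbers $e_i=\max_{j\ne b_i}u_{ij}$ in $O(n)$ time, with $e_i=-\infty$ if $n_i=1$. Store each state as its weight, its profit, its last chosen item and a pointer to its parent. The solution vector is then recovered in $O(k)$ time.

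A thinned set of states has at most $2c$ members. When $N_i$ is added, discard items and new vectors heavier than $2c$, bucket sort the others by weight, and thin them by a sweep. The endpoints of $I_i$ cost $O(k)=O(c)$. The round thus takes $O(cn_i)$ time.

During a run of idle rounds the best profit $z$ is constant and the state bounds do not increase. So Step 3 need only be performed at the end of the run. The run ends just before the first unexamined class with $e_i\ge z+1$, or with the last class if there is none.

Without sorting, scans find the first such class in each gradient list and its rank there. The two ranks determine which of these entries is read first, and how many entries of each list precede it. Two selections identify those entries, and hence the classes examined by the end of the run. Each run therefore costs $O(k+c)=O(c)$, and there are at most $|C|$ runs. □

## 8. Conclusions

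The two bounds of Pisinger's algorithm and the objective of MCKP come from one Lagrangian function. The exchange rule compares them, and a single induction shows that every promising vector remains dominated by a state. Exactness follows because an improving solution would leave a state behind. Minimality relative to the greedy order follows because a surviving state or item refutes every earlier certificate.

## References

Balas, E., and Zemel, E. (1980), "An algorithm for large zero-one knapsack problems", *Operations Research* 28, 1130–1154.

Blum, M., Floyd, R.W., Pratt, V., Rivest, R.L., and Tarjan, R.E. (1973), "Time bounds for selection", *Journal of Computer and System Sciences* 7, 448–461.

da Silva, R.F.F., de Queiroz, T.A., and Schouery, R.C.S. (2026), "Solving hard instances from knapsack and bounded knapsack problems: A new state-of-the-art solver", arXiv:2604.05232.

Dembo, R.S., and Hammer, P.L. (1980), "A reduction algorithm for knapsack problems", *Methods of Operations Research* 36, 49–60.

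Dyer, M.E. (1984), "An O(n) algorithm for the multiple-choice knapsack linear program", *Mathematical Programming* 29, 57–63.

Dyer, M.E., Riha, W.O., and Walker, J. (1995), "A hybrid dynamic programming/branch-and-bound algorithm for the multiple-choice knapsack problem", *Journal of Computational and Applied Mathematics* 58, 43–54.

Everett, H. (1963), "Generalized Lagrange multiplier method for solving problems of optimum allocation of resources", *Operations Research* 11, 399–417.

Kellerer, H., Pferschy, U., and Pisinger, D. (2004), *Knapsack Problems*, Springer, Berlin.

Morin, T.L., and Marsten, R.E. (1976), "Branch-and-bound strategies for dynamic programming", *Operations Research* 24, 611–627.

Nemhauser, G.L., and Ullmann, Z. (1969), "Discrete dynamic programming and capital allocation", *Management Science* 15, 494–505.

Pawlewicz, J. (2026), "Multiple-choice knapsack with small items", *Proceedings of ESA 2026*, LIPIcs 388, Article 29; arXiv:2611.15780.

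Pisinger, D. (1995), "A minimal algorithm for the Multiple-Choice Knapsack Problem", *European Journal of Operational Research* 83, 394–410.

Pisinger, D. (1997), "A minimal algorithm for the 0–1 knapsack problem", *Operations Research* 45, 758–767.

Vaughn, T. (2026), "Simpler algorithms for knapsack, subset sum, and min-plus convolution", arXiv:2609.37449.

Zemel, E. (1984), "An O(n) algorithm for the linear multiple choice knapsack problem and related problems", *Information Processing Letters* 18, 123–128.
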